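\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Time Implicit Bias of ReLU Networks: Tight Rates for Gradient Descent and Polynomial Rates through Normalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the implicit bias of training takes to appear in homogeneous networks, including ReLU networks of any depth. Once the exponential loss is small enough, constant-step gradient descent reaches an $\epsilon$-approximate KKT direction of the maximum-margin problem within $\exp(\exp(O(\epsilon^{-2})))$ steps. Here gradients may be averaged over a small radius $\delta$. We show that this doubly exponential time is necessary, already for a two-layer ReLU network on orthonormal inputs. In contrast, normalized momentum with random, geometrically growing step sizes needs only $\tilde O(\delta^{-1}\epsilon^{-3})$ steps. Given the initial margin, this bound does not depend on the width, the dimension or the number of examples. The growth of the steps cannot be avoided: every method that takes nonnegative combinations of gradient steps must, in the worst case, inflate the parameters by a factor $\exp(\Omega(\epsilon^{-2}))$. We also obtain polynomial bounds for the $L_\infty$ and spectral margins.
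\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the training algorithm decides which fit is returned. The most general description of this choice is due to \citet{LL20} and \citet{JT20}. Once a homogeneous network separates the data with small loss, gradient flow converges in direction to a KKT point of
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\|\theta\|^2\qquad\text{subject to}\qquad y_i\Phi(\theta;x_i)\ge1\quad(i=1,\dots,n).
\end{equation}
The KKT equations have since been used to reconstruct training data from weights \citep{H22} and to prove benign overfitting \citep{F23}.

These conclusions concern the limit of infinite training time. For linear predictors, finite time is well understood: the margin of gradient descent converges at rate $1/\log t$ \citep{S18}, and loss-normalized steps, with or without momentum, make the rate polynomial \citep{N19,JT21,JST21}. For networks the picture is incomplete. The discrete-time theorem of \citet{LL20} requires a twice differentiable model, which excludes ReLU. The theorem of \citet{SS25} covers ReLU but gives no rate. \citet{SGS26} exhibit a small ReLU network on which gradient descent converges very slowly, and point out that it is unclear whether accelerated methods keep the same bias.

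This leaves two questions. How long does gradient descent need before a ReLU network approximately satisfies the KKT conditions? Can any unregularized training rule get there in polynomial time? We answer both for the exponential loss. In each case the governing quantity is the logarithm of the parameter norm, which in the worst case has to increase by $\Theta(\epsilon^{-2})$.

Our contributions are the following.
\begin{itemize}
\item Normalized momentum with random, geometrically growing steps reaches a $(\delta,\epsilon)$-KKT direction (Definition~\ref{def:kkt}) in $\tilde O(\delta^{-1}\epsilon^{-3})$ steps (Corollary~\ref{cor:main}). To our knowledge this is the first polynomial-time implicit bias guarantee for general non-smooth homogeneous networks.
\item Constant-step gradient descent on a ReLU network reaches such a direction in $\exp(\exp(O(\epsilon^{-2})))$ steps (Theorem~\ref{thm:gd}).
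\item The exponent $\epsilon^{-2}$ is tight (Theorem~\ref{thm:lower}). Thus the worst-case KKT error of gradient descent after $T$ steps is $\Theta(1/\sqrt{\log\log T})$. The same example shows that momentum and normalization still need exponential time if the update lengths are bounded.
\end{itemize}
We also prove two extensions.
\begin{itemize}
\item Smoothed sign and orthogonalized momentum reach KKT directions for the $L_\infty$ and spectral norms in polynomial time (Theorem~\ref{thm:block}).
\item For two-layer ReLU networks on linearly independent inputs, the averaging radius can be removed by a small change of the weights (Proposition~\ref{prop:round}).
\end{itemize}

\section{Definitions and Setup}

Parameters lie in $\R^d$, which carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Write $q_i(\theta)=y_i\Phi(\theta;x_i)$ and $\qmin=\min_iq_i$. Let $D_i(\theta)$ be the vector that the algorithm uses as the gradient of $q_i$.

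\begin{Definition}\label{def:model}
The pairs $(q_i,D_i)$ form a \textbf{homogeneous model} of degree $L\ge1$ with constant $G$ if, for every $i$:
\begin{enumerate}
\item $q_i(c\theta)=c^Lq_i(\theta)$ and $D_i(c\theta)=c^{L-1}D_i(\theta)$ for all $c>0$;
\item $D_i$ is Borel and $\|D_i(\theta)\|_*\le G$ whenever $\|\theta\|\le1$;
\item for all $\theta,u$, the map $s\mapsto q_i(\theta+su)$ is locally Lipschitz, with derivative $\ip{D_i(\theta+su)}{u}$ for almost every $s$.
\end{enumerate}
\end{Definition}

In particular, $q_i$ is $G$-Lipschitz on the unit ball. Differentiating along a ray gives Euler's identity $\ip{D_i(\theta)}{\theta}=Lq_i(\theta)$. Our analysis of plain gradient descent needs one more property.

\begin{Definition}\label{def:control}
For the Euclidean norm, the model has \textbf{control constant} $H\ge G$ if there is a convex function $\phi$ on the ball of radius $2$, with subgradients $\phi'(x)$ of norm at most $H$, such that for all $i$ and all $x,y$ in that ball,
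\[
q_i(y)-q_i(x)-\ip{D_i(x)}{y-x}\le B_\phi(y,x)\triangleq\phi(y)-\phi(x)-\ip{\phi'(x)}{y-x}.
\]
\end{Definition}

ReLU networks satisfy both definitions. The proof is in Appendix~\ref{app:relu}.

\begin{Proposition}\label{prop:relu}
Consider a bias-free fully connected network with $L$ layers, activation $\sigma(z)=\max(z,0)$, and inputs of Euclidean norm at most $1$. Let $D_i$ be given by backpropagation with a fixed value $\sigma'(0)\in[0,1]$. For the Euclidean norm, this is a homogeneous model of degree $L$ with $G=1$ and $H\le n(36d)^L$.
\end{Proposition}

We train with the exponential loss, and write
\[
\cL(\theta)=\sum_ie^{-q_i(\theta)},\qquad \Psi=-\ln\cL,\qquad p_i(\theta)=\frac{e^{-q_i(\theta)}}{\cL(\theta)},\qquad -\nabla\cL\triangleq\cL\sum_ip_iD_i.
\]
Since $\sum_ip_iq_i-\Psi$ is the entropy of $p$,
\begin{equation}\label{eq:entropy}
\Psi\le\qmin\le\sum_ip_iq_i\le\Psi+\ln n.
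\end{equation}
As in \citet{LL20}, we start the clock at a point $\theta_0$ with $\cL(\theta_0)<1$. The \emph{margin} of $\theta$ is $\qmin(\theta)/\|\theta\|^L$, and $\gamma^\star$ is its largest possible value. Our bounds are stated in terms of
\[
\gamma_0=\frac{\Psi(\theta_0)}{\|\theta_0\|^L}>0,\qquad r=\frac{\gamma^\star}{\gamma_0},\qquad\kappa=\frac G{\gamma_0}.
\]
By \eqref{eq:entropy} and Euler's identity, $1\le r\le\kappa/L$. Scaling up any separating parameter brings $\gamma_0$ arbitrarily close to its margin.

\subsection{$(\delta,\epsilon)$-KKT Directions}

For general Lipschitz functions, approaching a point with a small subgradient can take exponentially many queries \citep{KS22}. We therefore let gradients be averaged over a small ball, as in \citet{G77} and \citet{Z20}.

\begin{Definition}\label{def:kkt}
A point $\theta$ with $\qmin(\theta)>0$ is a \textbf{$(\delta,\epsilon)$-KKT direction} if there are $\lambda_i\ge0$ and $h_i\in\operatorname{conv}\{D_i(\theta'):\|\theta'-\theta\|\le\delta\|\theta\|\}$ such that $h=\sum_i\lambda_ih_i$ is nonzero and
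\begin{align}
\|h\|_*\|\theta\|-\ip h\theta&\le\tfrac{\epsilon^2}2\|h\|_*\|\theta\|,\label{eq:align}\\
L\sum_i\lambda_i\big(q_i(\theta)-\qmin(\theta)\big)&\le\epsilon\|h\|_*\|\theta\|.\label{eq:slack}
\end{align}
\end{Definition}

The definition is invariant under positive scaling of $\theta$ and of $\lambda$. At $\delta=\epsilon=0$, the two conditions are stationarity and complementary slackness for \eqref{eq:mm} at $\theta/\qmin(\theta)^{1/L}$. For the Euclidean norm, \eqref{eq:align} says that $\theta/\|\theta\|$ and $h/\|h\|$ are within distance $\epsilon$. Throughout, $\delta,\epsilon\in(0,1]$.

\subsection{Direction Rules}

A \emph{direction rule} $U$ maps a momentum vector to a point of the unit ball. We pair it with a function $N$ satisfying $\|\cdot\|_*\le N\le\|\cdot\|_*+\zeta$. We call the rule \emph{$(\zeta,\Lambda)$-stable at $m$} if, for all $m'$,
\begin{equation}\label{eq:stable}
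\ip m{U(m)}\ge\|m\|_*-\zeta,\qquad N(m')\le N(m)+\ip{m'-m}{U(m)}+\tfrac\Lambda2\|m'-m\|_*^2.
\end{equation}
The main example is Euclidean normalization: $U(m)=m/\|m\|$, $U(0)=0$ and $N=\|\cdot\|$. The inequality $\|m'\|\le(\|m'\|^2+\|m\|^2)/(2\|m\|)$ shows that it is $(0,1/\|m\|)$-stable at every $m\neq0$. In online learning this rule is Follow-the-Leader, which has small regret on a ball as long as the average gradient stays away from zero \citep{HLGS16}.

\subsection{Related Work}

\citet{LL20} bound the growth of a smoothed margin along gradient flow in terms of the angle between the parameter and the gradient. Integrating their inequality gives a doubly exponential upper bound for the flow. Theorem~\ref{thm:gd} uses the same potential; the new work is to control discrete steps across kinks. \citet{TVK25} and \citet{GV26} extend the asymptotic theory to other norms and to momentum methods. KKT points need not maximize the margin, even locally \citep{VSS22}, and we make no such claim.

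The analysis of Algorithm~\ref{alg} uses the online-to-non-convex conversion of \citet{CMO23}, in which an online learner chooses the updates and randomization makes the first-order expansion exact in expectation. We use the exponential randomization of \citet{ZC24}. Composite and spectral versions of the conversion appear in \citet{LTY26} and \citet{LT26}. \citet{GJ25} compute Goldstein-type KKT points with an explicit constrained solver, whereas our question concerns training on the unregularized loss. Growing step sizes are related to weight decay by rescaling \citep{LA20}, and normalized descent with weight decay is a Frank--Wolfe method \citep{XL24}. Equation~\eqref{eq:fw} below is a change of variables of this kind.

For plain subgradient descent, \citet{CS26} give rates on compact sets whose exponent depends on a stratification of the objective. Definition~\ref{def:control} instead measures non-convexity by the Lipschitz constant of a convex correction, as in \citet{KL22}.

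\section{Margin Maximization with Normalized Momentum}

Gradient flow increases the smoothed margin whenever the gradient is not parallel to the parameter. Two obstacles separate this fact from a polynomial bound. First, the direction of $\theta$ changes only as fast as $\ln\|\theta\|$ grows, so we take steps proportional to the current scale. Second, such steps cross many kinks, so the gradient at the start of a step says little about its effect.

For a step of exponentially distributed length, the expected gain is given exactly by the gradient at the \emph{end} of the step. The algorithm must therefore predict that gradient, and momentum is its prediction. Normalizing a prediction is unstable near zero, but here Euler's identity keeps the momentum away from zero as long as the margin is positive.

\begin{algorithm}[t]
\caption{Normalized Momentum with Growing Steps}\label{alg}
\begin{algorithmic}
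\STATE \textbf{Input:} $\theta_0$, direction rule $U$, rate $\alpha>0$, momentum $\beta=1-b\in(0,1)$, horizon $T$
\STATE Set $R_0=\|\theta_0\|$ and $m_0=R_0^{1-L}\sum_ip_i(\theta_0)D_i(\theta_0)$
\FOR{$t=1,\dots,T$}
\STATE Set $u_t=U(m_{t-1})$, draw $s_t\sim\mathrm{Exp}(1)$, and set $R_t=R_{t-1}e^{\alpha s_t}$
\STATE Set $\theta_t=\theta_{t-1}+(R_t-R_{t-1})u_t$
\STATE Let $\hat p_t$ be $p(\theta_t)$, or the empirical distribution of a minibatch drawn from $p(\theta_t)$
\STATE Set $g_t=R_t^{1-L}\sum_i\hat p_{t,i}D_i(\theta_t)$ and $m_t=\beta m_{t-1}+bg_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With full batches, $g_t$ in Algorithm~\ref{alg} is a positive multiple of $-\nabla\cL(\theta_t)$. For the analysis, put $w_t=\theta_t/R_t$ and $c_t=1-e^{-\alpha s_t}\le\alpha s_t$. Then
\begin{equation}\label{eq:fw}
w_t=w_{t-1}+c_t(u_t-w_{t-1}),\qquad g_t=\sum_i\hat p_{t,i}D_i(w_t).
\end{equation}
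Hence $\|w_t\|\le1$ and $\|g_t\|_*,\|m_t\|_*\le G$. An implementation only needs to store $w_t$, $m_t$ and $\ln R_t$. Define
\[
P_t=\frac{\Psi(\theta_t)}{R_t^L},\qquad a_t=\|m_t\|_*-\ip{m_t}{w_t},\qquad e_t=\ip{g_t}{w_t}-LP_t.
\]
We have $P_0=\gamma_0$, $P_t\le\qmin(w_t)\le\gamma^\star$ and $a_t\ge0$. A positive $P_t$ is a lower bound on the margin of $\theta_t$. By Euler's identity,
\begin{equation}\label{eq:e}
e_t\ge L\sum_i\hat p_{t,i}\big(q_i(w_t)-\qmin(w_t)\big)\ge0.
\end{equation}
So $a_t$ and $e_t$ measure the violations of \eqref{eq:align} and \eqref{eq:slack}.

\begin{Theorem}\label{thm:identity}
For any norm, homogeneous model and direction rule,
\[
P_t-P_{t-1}=\alpha\big(\ip{g_t}{u_t-w_t}+e_t\big)+\xi_t,
\]
where $(\xi_t)$ is a martingale difference sequence with $\E[\xi_t^2]\le45\alpha^2G^2$.
\end{Theorem}

\begin{proof}
Condition on the first $t-1$ steps. Let $R(s),\theta(s),w(s),P(s)$ be the values of $R_t,\theta_t,w_t,P_t$ when $s_t=s$, and let $g(s)=\sum_ip_i(\theta(s))D_i(w(s))$. Since $\theta'(s)=\alpha R(s)u_t$, Definition~\ref{def:model} gives, for almost every $s$,
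\[
P'(s)=\alpha\big(\ip{g(s)}{u_t}-LP(s)\big).
\]
On the unit ball $|q_i|\le G/L$. Thus $\cL(\theta_0)<1$ forces $\ln n\le GR_0^L/L$, and \eqref{eq:entropy} gives $L|P(s)|\le2G$. Therefore $|P'|\le3\alpha G$, and by Fubini's theorem
\[
\E[P(s_t)]-P(0)=\int_0^\infty P'(s)e^{-s}\,ds=\alpha\,\E\big[\ip{g_t}{u_t}-LP_t\big].
\]
The last step uses $\E[g_t\mid s_t]=g(s_t)$. As $\ip{g_t}{u_t}-LP_t=\ip{g_t}{u_t-w_t}+e_t$, the remainder $\xi_t$ has conditional mean zero. Finally, $|\xi_t|\le3\alpha G(s_t+1)$ and $\E(s_t+1)^2=5$.
\end{proof}

\subsection{Guarantees for Non-Smooth Networks}

The next result bounds $\sum_t\ip{g_t}{u_t-w_t}$ from below. It shows that the margin stays positive and that the two violations are small on average.

\begin{Theorem}\label{thm:core}
Suppose that $U$ is $(\zeta,\Lambda)$-stable at every $m$, or that $\zeta=0$ and $U$ is $(0,\Lambda)$-stable whenever $\|m\|_*\ge\gamma_0/2$. Let $\alpha\le b$, $S=\alpha T$ and
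\[
\mathcal E=\frac\alpha b(2G+\zeta)+2S\zeta+2S\Lambda bG^2+14G\sqrt{\alpha S}.
\]
With probability at least $1-2\mathcal E/\gamma_0$,
\[
\min_{t\le T}P_t\ge\frac{\gamma_0}2\qquad\text{and}\qquad\frac1T\sum_{t=1}^T(a_{t-1}+e_t)\le\frac{\gamma^\star}S.
\]
Under the second hypothesis, $\|m_t\|_*\ge\gamma_0/2$ for all $t\le T$ on the same event.
\end{Theorem}

\begin{proof}
Let $t^*$ be the first $t\le T$ with $P_t<\gamma_0/2$, or $\infty$ if there is none. Under the second hypothesis, we claim that $\ip{m_t}{w_t}\ge\gamma_0/2$ for $t<t^*$. For $t=0$ this follows from Euler's identity. If it holds at $t-1$, then $u_t$ maximizes $\ip{m_{t-1}}\cdot$ over the unit ball, so $\ip{m_{t-1}}{w_t}\ge\ip{m_{t-1}}{w_{t-1}}$ by \eqref{eq:fw}. Also $\ip{g_t}{w_t}\ge LP_t\ge\gamma_0/2$, and the claim follows. Thus, under either hypothesis, \eqref{eq:stable} holds at $m_{t-1}$ for all $t\le\min(t^*,T)$.

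Fix such a $t$. Put $A_t=N(m_t)-\ip{m_t}{w_t}\ge0$ and $d_t=\ip{m_{t-1}}{u_t-w_{t-1}}\ge a_{t-1}-\zeta$. By \eqref{eq:stable} and \eqref{eq:fw},
\begin{align*}
N(m_t)-N(m_{t-1})&\le b\ip{g_t-m_{t-1}}{u_t}+2\Lambda b^2G^2,\\
\ip{m_t}{w_t}-\ip{m_{t-1}}{w_{t-1}}&=b\ip{g_t-m_{t-1}}{w_t}+c_td_t.
\end{align*}
Subtract, and use $\ip{m_{t-1}}{u_t-w_t}=(1-c_t)d_t$:
\begin{align*}
A_t-A_{t-1}&\le b\ip{g_t}{u_t-w_t}-(b+\beta c_t)d_t+2\Lambda b^2G^2\\
&\le b\ip{g_t}{u_t-w_t}-ba_{t-1}+(b+c_t)\zeta+2\Lambda b^2G^2.
\end{align*}
Sum this inequality, use $A_0\le2G+\zeta$, and apply Theorem~\ref{thm:identity}. For every $k\le\min(t^*,T)$ we get
\begin{equation}\label{eq:progress}
P_k\ge\gamma_0+\alpha\sum_{t=1}^k(a_{t-1}+e_t)-Z,
\end{equation}
where
\[
Z=\frac\alpha b(2G+\zeta)+\alpha\zeta\sum_{t=1}^T\Big(1+\frac{c_t}b\Big)+2S\Lambda bG^2+\max_{k\le T}\Big|\sum_{t=1}^k\xi_t\Big|.
\]
Since $\E c_t\le\alpha\le b$, Doob's inequality gives $\E Z\le\mathcal E$. By Markov's inequality, $Z<\gamma_0/2$ with the stated probability. On this event \eqref{eq:progress} rules out $t^*\le T$. Taking $k=T$ and using $P_T\le\gamma^\star$ completes the proof.
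\end{proof}

The momentum is a nonnegative combination of past gradients, so it supplies the multipliers in Definition~\ref{def:kkt}. It remains to choose parameters for which the relevant gradients come from nearby points. For a number $V\in[\epsilon/40,1]$ specified below, set
\begin{equation}\label{eq:params}
S=\frac{1600r}{\epsilon^2},\quad b=\frac{\gamma_0}{1000S\Lambda G^2},\quad W=\Big\lceil\frac1b\ln\frac{64\kappa}{\epsilon^2}\Big\rceil,\quad T=\Big\lceil\frac{64000\,SWV}\delta\Big\rceil,\quad\alpha=\frac ST.
\end{equation}

\begin{Corollary}\label{cor:main}
Consider any homogeneous model with the Euclidean norm, and let $\delta\le\epsilon/\kappa$. Run Algorithm~\ref{alg} with $U(m)=m/\|m\|$ and the parameters \eqref{eq:params}, where $\Lambda=2/\gamma_0$ and $V=\epsilon/40$. Then
\[
T=O\left(\frac{r^2\kappa^2}{\delta\epsilon^3}\ln\frac{2\kappa}\epsilon\right),
\]
and with probability at least $0.96$ the following hold.
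\begin{enumerate}
\item At least $96\%$ of $\theta_0,\dots,\theta_{T-1}$ are $(\delta,\epsilon)$-KKT directions.
\item Every iterate has margin at least $\gamma_0/2$ and norm at most $\exp(O(r/\epsilon^2))\|\theta_0\|$.
\end{enumerate}
\end{Corollary}

The hidden constants are absolute. For ReLU networks $\kappa=1/\gamma_0$, so the architecture and the data enter only through $\gamma_0$ and $r$. The restriction on $\delta$ is harmless, since a smaller radius gives a stronger conclusion. The dependence $\delta^{-1}\epsilon^{-3}$ agrees with the optimal rate for unconstrained Goldstein stationarity \citep{CMO23,K26}, although we do not prove that it is optimal for Definition~\ref{def:kkt}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For use in the next section, we allow any $\Lambda\ge2/\gamma_0$ and $\zeta\le\gamma_0/(1000S)$, and we use the Euclidean structure only in \eqref{eq:speed}.

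\emph{The good event.} We have $b\le1/(2000S\kappa^2)$ and $Wb\ge4$. Hence $\alpha\le\delta/(1600W\epsilon)\le b/(6400\kappa)$. The four terms of $\mathcal E$ are then at most $0.0005\gamma_0$, $0.002\gamma_0$, $0.002\gamma_0$ and $0.004\gamma_0$. So the conclusions of Theorem~\ref{thm:core} hold with probability at least $0.98$. By Markov's inequality, $\sum_ts_t^2\le100T$ also holds with probability at least $0.98$. Assume both events. Then $\|\theta_t\|\le R_T\le R_0e^{10S}$ and $P_t\ge\gamma_0/2$, which proves the second claim.

\emph{Most windows are short.} Since $\|u_t-w_{t-1}\|^2\le2-2\ip{u_t}{w_{t-1}}=2a_{t-1}/\|m_{t-1}\|\le4a_{t-1}/\gamma_0$ and $r/S=V^2$,
\begin{equation}\label{eq:speed}
\sum_{t=1}^T\|u_t-w_{t-1}\|^2\le4V^2T.
\end{equation}
For $W\le t<T$, let $I_t=\{t-W+1,\dots,t\}$ and define
\[
\ell_t=\sum_{j\in I_t}\|w_j-w_{j-1}\|,\qquad\bar e_t=\sum_{j\in I_t}b\beta^{t-j}e_j.
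\]
By \eqref{eq:fw}, \eqref{eq:speed} and Cauchy--Schwarz, $\sum_t\ell_t\le20\alpha WVT$. The sums $\sum_t\bar e_t$ and $\sum_ta_t$ are each at most $T\gamma^\star/S$. Also $W\le T/100$. By Markov's inequality over $t$, at least $0.96T$ indices $t\in[W,T)$ satisfy
\[
a_t\le\frac{\epsilon^2\gamma_0}{16},\qquad\bar e_t\le\frac{\epsilon^2\gamma_0}{16},\qquad\ell_t\le2000\alpha WV\le\frac\delta{32}.
\]

\emph{The certificate.} Fix such a $t$. Let $\lambda_i=\sum_{j\in I_t}b\beta^{t-j}\hat p_{j,i}$ and
\[
h=\sum_{j\in I_t}b\beta^{t-j}g_j=m_t-\beta^Wm_{t-W}.
\]
Then $h=\sum_i\lambda_ih_i$ with $h_i\in\operatorname{conv}\{D_i(w_j):j\in I_t\}$. Using $\beta^W\le\epsilon^2/(64\kappa)$ and $G\ell_t\le\epsilon\gamma_0/32$, we obtain
\begin{align*}
\ip h{w_t}&\ge(1-\beta^W)L\gamma_0/2-G\ell_t\ge L\gamma_0/4,\\
\|h\|_*-\ip h{w_t}&\le a_t+2G\beta^W\le\epsilon^2\gamma_0/8\le\tfrac{\epsilon^2}2\ip h{w_t}.
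\end{align*}
As $\|w_t\|\le1$, this gives \eqref{eq:align} at $w_t$. It also gives $\|w_t\|\ge\ip h{w_t}/\|h\|_*\ge1/2$, so every $w_j$ with $j\in I_t$ is within $\delta\|w_t\|$ of $w_t$. Finally, by \eqref{eq:e},
\[
L\sum_i\lambda_i\big(q_i(w_t)-\qmin(w_t)\big)\le\bar e_t+2LG\ell_t\le\epsilon L\gamma_0/8\le\epsilon\ip h{w_t},
\]
which implies \eqref{eq:slack}. By scale invariance, $\theta_t$ is a $(\delta,\epsilon)$-KKT direction.
\end{proof}

\section{Bounds for the $L_\infty$ and Spectral Norms}

Split $\theta$ into matrix blocks and let $\|\theta\|$ be the largest operator norm of a block. The dual norm is the sum of all singular values; let $J$ be their number. With $1\times1$ blocks this is the $L_\infty$ norm. With one block per layer it is the spectral norm associated with Muon. In the latter case the networks of Proposition~\ref{prop:relu} have $G\le L$, because each block of $D_i$ has rank at most one and norm at most one on the unit ball.

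For $\tau>0$, apply to each block the smoothed sign map
\begin{equation}\label{eq:polar}
U(M)=M(M^\top M+\tau^2I)^{-1/2}.
\end{equation}
Smoothed spectral maps are used as online learners in the same way by \citet{LT26}.

\begin{Theorem}\label{thm:block}
Consider any homogeneous model with a block norm, and let $\delta\le\epsilon/\kappa$. Run Algorithm~\ref{alg} with the rule \eqref{eq:polar} and the parameters \eqref{eq:params}, where $\tau=\gamma_0/(1000SJ)$, $\Lambda=1/\tau$ and $V=1$. Then both claims of Corollary~\ref{cor:main} hold for this norm with probability at least $0.96$, and
\[
T=O\left(\frac{Jr^3\kappa^2}{\delta\epsilon^6}\ln\frac{2\kappa}\epsilon\right).
\]
\end{Theorem}

\begin{proof}
Let $N(m)=\sum_j\sqrt{\varsigma_j^2+\tau^2}$, where the $\varsigma_j$ are the singular values of the blocks of $m$. Then $U=\nabla N$, $\|m\|_*\le N(m)\le\|m\|_*+J\tau$, and
\[
\ip m{U(m)}=\sum_j\frac{\varsigma_j^2}{\sqrt{\varsigma_j^2+\tau^2}}\ge\|m\|_*-J\tau.
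\]
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Apply this to the odd function $z/\sqrt{z^2+\tau^2}$ and the symmetric dilation of each block. It follows that $U$ is $1/\tau$-Lipschitz in Frobenius norm, and that norm is at most $\|\cdot\|_*$. So $U$ is $(J\tau,1/\tau)$-stable everywhere. Inequality \eqref{eq:speed} is trivial for $V=1$, and the proof of Corollary~\ref{cor:main} applies.
\end{proof}

\section{From Averaged to Pointwise Guarantees}

From now on the norm is Euclidean. For two-layer networks on linearly independent inputs, a $(\delta,\epsilon)$-KKT direction is close to a point that satisfies the usual approximate KKT conditions, with Clarke subgradients taken at that single point.

\begin{Proposition}\label{prop:round}
Let $q_i(\theta)=y_i\sum_jv_j\sigma(\ip{W_j}{x_i})$ with $\|x_i\|\le1$. Suppose the inputs are linearly independent, with smallest singular value $\varsigma$. Let $\theta$ be a unit $(\delta,\epsilon)$-KKT direction with margin $\gamma$, where $\epsilon\le1/20$ and $\delta\le\varsigma(\epsilon\gamma)^{3/2}/\sqrt n$. Then there are $\hat\theta$, multipliers $\lambda_i\ge0$ and Clarke subgradients $\hat h_i\in\partial q_i(\hat\theta)$ such that $\qmin(\hat\theta)\ge(1-\epsilon)\gamma$ and
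\[
\|\hat\theta-\theta\|\le\epsilon,\qquad\Big\|\hat\theta-\sum_i\lambda_i\hat h_i\Big\|\le6\epsilon,\qquad\sum_i\lambda_i\big(q_i(\hat\theta)-\qmin(\hat\theta)\big)\le3\epsilon.
\]
\end{Proposition}

The proof is in Appendix~\ref{app:round}. With Corollary~\ref{cor:main}, this gives a pointwise guarantee after a number of steps that is polynomial in $n$, $1/\varsigma$, $1/\gamma_0$ and $1/\epsilon$, at any width.

\section{The Case of Plain Gradient Descent}

We now consider the deterministic iteration $\theta_{t+1}=\theta_t-\eta\nabla\cL(\theta_t)$. Let $\Psi_0=\Psi(\theta_0)$ and $\kappa_H=H/\gamma_0$.

\begin{Theorem}\label{thm:gd}
There is a constant $C$, depending only on $L$, with the following property. Consider a homogeneous model with control constant $H$. Suppose $\Psi_0\ge C\kappa_H^{18}$ and $\bar\eta\triangleq\eta G\|\theta_0\|^{L-2}\in(0,1]$. Then, for all $\delta$ and $\epsilon$, some iterate $\theta_t$ with
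\[
t\le\frac1{\bar\eta}\exp\Big(C\,\Psi_\star\,(2r)^{5L/\epsilon^2}\Big),\qquad\Psi_\star=\Psi_0+\delta^{-6}+\Big(\frac{\kappa_H}\epsilon\Big)^6+\frac{\ln n}\epsilon,
\]
is a $(\delta,\epsilon)$-KKT direction with margin at least $\gamma_0/2$.
\end{Theorem}

The requirement on the initial loss is stronger than $\cL(\theta_0)<1$, but it does not depend on $\delta$ or $\epsilon$. Every sufficiently large multiple of a separating parameter meets it. The conclusion reads
\[
\ln\ln(\bar\eta t)\le\frac{5L\ln(2r)}{\epsilon^2}+\ln(C\Psi_\star).
\]
For ReLU networks of fixed depth, the size of the network thus affects this bound only through $r$ and an additive logarithm.

The proof needs a replacement for the chain rule. As the loss decreases, the steps become extremely short. A path made of very many steps is nearly straight at some intermediate scale, and convex functions obey an approximate chain rule along nearly straight paths. The search over scales is a standard argument in quantitative differentiation \citep{B99}.

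\begin{Lemma}\label{lem:chain}
Let $f=\phi-\psi$ on a convex set, where $\phi,\psi$ are convex with subgradients $\phi',\psi'$ of norm at most $H$. Suppose $v=\phi'-\psi'$ has norm at most $G$. Let $x_{t+1}=x_t+\eta_tv(x_t)$, $0\le t<T$, stay in this set, with $\eta_t>0$ and $S=\sum_t\eta_t$. If $M\ge2$ is an integer and $\max_t\eta_t\le SM^{-M^2}$, then
\[
f(x_T)-f(x_0)\ge\frac{\|x_T-x_0\|^2}S-\frac{20\,GHS}{\sqrt M}.
\]
\end{Lemma}

\begin{proof}
Let $x(s)$, $s\in[0,S]$, interpolate the iterates linearly, spending time $\eta_t$ on step $t$. Let $X(s)$ be the most recent iterate, so that $\dot x(s)=v(X(s))$. For $0\le j\le M^2$, cut $[0,S]$ into $M^j$ equal cells, and let $v_j(s)$ be the average of $\dot x$ over the cell containing $s$. The differences $v_{j+1}-v_j$ are orthogonal in $L^2(ds/S)$, and their squared norms sum to at most $G^2$. Fix $j<M^2$ for which this difference has norm at most $G/M$.

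Let $I$ be a cell of level $j$, with length $\ell$ and average velocity $v_I$. Let $z(s)$ be the affine path that agrees with $x(s)$ at the ends of $I$. Define
\[
\omega_I=\frac1\ell\int_I\|v_{j+1}-v_j\|\,ds+\frac{3G}M.
\]
The average of $\omega_I$ over the cells is at most $4G/M$. At the ends of the subcells of $I$, we have $\|x-z\|\le\int_I\|v_{j+1}-v_j\|$. Moreover, $x-z$ is $2G$-Lipschitz and $\|X-x\|\le G\ell/M$. Hence $\|X(s)-z(s)\|\le\ell\omega_I$ on $I$.

For $s,s'\in I$, the subgradient inequality at $X(s)$ now gives
\begin{equation}\label{eq:sub}
\phi(z(s'))-\phi(z(s))\ge(s'-s)\ip{\phi'(X(s))}{v_I}-2H\ell\omega_I.
\end{equation}
Take $s'=s+u$ with $u=\ell/\sqrt M$, divide by $u$, and integrate over those $s$ for which $s'\in I$. The left side becomes the average of $\phi\circ z$ over the last $u$ units of $I$, minus its average over the first $u$ units. This is within $GHu$ of the increment $\Delta_I\phi$ of $\phi\circ x$ over $I$. Extending the integral on the right to all of $I$ costs at most $GHu$. Therefore
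\[
\Delta_I\phi\ge\int_I\ip{\phi'(X(s))}{v_I}\,ds-2GHu-2H\ell\sqrt M\,\omega_I.
\]
Applying \eqref{eq:sub} to $\psi$ with $s'=s-u$ gives the corresponding upper bound on $\Delta_I\psi$, with the same error. Subtracting,
\[
\Delta_If\ge\ell\|v_I\|^2-4GH\ell/\sqrt M-4H\ell\sqrt M\,\omega_I.
\]
Sum over the cells. By Jensen's inequality, $\sum_I\ell\|v_I\|^2\ge\|x_T-x_0\|^2/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
In this proof $C$ denotes constants that depend only on $L$. The constant in the hypothesis on $\Psi_0$ is chosen large compared with all of them.

We split the run into epochs starting at times $0=t_0<t_1<\cdots$. Put
\[
R_k=\|\theta_{t_k}\|,\qquad\Psi_k=\Psi(\theta_{t_k}),\qquad\gamma_k=\Psi_k/R_k^L,\qquad\delta_k=\Psi_k^{-1/6}.
\]
We show by induction that $R_k$ increases and $\gamma_k\ge\gamma_0/2$. Assume this up to index $k$. Then
\begin{equation}\label{eq:psik}
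\Psi_k\ge\tfrac12\Psi_0(R_k/R_0)^L.
\end{equation}
So $\kappa_H^3\delta_k$ is smaller than any prescribed constant. Since $|L-2|\le L$, we also have $(R_k/R_0)^{L-2}\in[1/\Psi_k,\Psi_k]$.

\emph{One epoch.} Rescale by setting
\[
x_t=\theta_t/R_k,\qquad f(x)=\Psi(R_kx)/R_k^L,\qquad v(x)=\sum_ip_i(R_kx)D_i(x).
\]
The iteration becomes $x_{t+1}=x_t+\eta_tv(x_t)$, with $G\eta_t=\bar\eta(R_k/R_0)^{L-2}e^{-\Psi(\theta_t)}$. On the ball of radius $2$, $\|v\|\le CG$ and $f$ is $CG$-Lipschitz. Concavity of $\Psi$ as a function of $(q_i)_i$ gives
\[
f(y)-f(x)\le\sum_ip_i(R_kx)\big(q_i(y)-q_i(x)\big)\le\ip{v(x)}{y-x}+B_\phi(y,x).
\]
Thus $\psi=\phi-f$ is convex, with subgradients $\phi'-v$ of norm at most $CH$.

End the epoch as soon as the sum $S_k$ of its step sizes reaches $\delta_k/G$. Until then, $x_t$ is within $C\delta_k$ of the unit vector $x_{t_k}$. Hence $|\Psi(\theta_t)-\Psi_k|\le C\kappa_H\delta_k\Psi_k\le\Psi_k/2$, and
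\begin{equation}\label{eq:steps}
\bar\eta\,e^{-2\Psi_k}/\Psi_k\le G\eta_t\le\Psi_ke^{-\Psi_k/2}.
\end{equation}
So the epoch ends, and $\delta_k\le GS_k\le2\delta_k$. By \eqref{eq:steps}, Lemma~\ref{lem:chain} applies with $M=\lfloor\Psi_k^{1/3}\rfloor$. Writing $\bar v_k=(x_{t_{k+1}}-x_{t_k})/S_k$, we get
\begin{equation}\label{eq:gain}
f(x_{t_{k+1}})-\gamma_k\ge S_k\|\bar v_k\|^2-CGHS_k\delta_k.
\end{equation}

\emph{Growth of the margin.} Let $\rho_k=\ip{\bar v_k}{x_{t_k}}$. Euler's identity and \eqref{eq:entropy} give $\ip{v(x_t)}{x_t}\ge Lf(x_t)$, so
\[
\rho_k\ge L\gamma_k-CG\delta_k\ge L\gamma_k/2.
\]
Let $\vartheta_k<\pi/2$ be the angle between $\bar v_k$ and $x_{t_k}$, so that $\|\bar v_k\|^2=\rho_k^2(1+\tan^2\vartheta_k)$. The growth of the norm is
\[
\Delta_k\triangleq\ln(R_{k+1}/R_k)=\tfrac12\ln\big(1+2S_k\rho_k+S_k^2\|\bar v_k\|^2\big).
\]
It satisfies $|\Delta_k-S_k\rho_k|\le CGS_k\delta_k$. Consequently
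\begin{equation}\label{eq:growth}
0<\tfrac12S_k\rho_k\le\Delta_k\le2S_k\rho_k\le1,\qquad GS_k\le8\kappa_H\Delta_k.
\end{equation}
Let $u=f(x_{t_{k+1}})/\gamma_k-1$. Then $|u|\le C\kappa_HGS_k\le1/2$, so $\ln(1+u)\ge u-u^2$. Together with \eqref{eq:gain} and the bounds on $\rho_k$, this yields
\begin{align}
\ln\frac{\gamma_{k+1}}{\gamma_k}=\ln(1+u)-L\Delta_k
&\ge\tfrac12S_k\rho_k\tan^2\vartheta_k-C\kappa_H^2\delta_kGS_k\notag\\
&\ge\Delta_k\big(\tfrac14\tan^2\vartheta_k-C\kappa_H^3\delta_k\big).\label{eq:loggain}
\end{align}
By \eqref{eq:psik}, $\delta_j\le2\delta_0(R_j/R_0)^{-1/6}$. Comparison with $\int_0^\infty e^{-y/6}dy$ gives $\sum_{j\le k}\Delta_j\delta_j\le15\delta_0$. So the errors in \eqref{eq:loggain} sum to at most $\ln2$. This proves $\gamma_{k+1}\ge\gamma_0/2$ and closes the induction. Since $\gamma_k\le\gamma^\star$, it also proves
\begin{equation}\label{eq:angles}
\sum_{k\ge0}\Delta_k\tan^2\vartheta_k\le4\ln(2r).
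\end{equation}
Moreover $R_k\to\infty$. Otherwise $\Psi_k$ would be bounded, and $\Delta_k\ge\delta_k/(8\kappa_H)$ would be bounded away from zero.

\emph{The certificate.} Take $h=\bar v_k$, and let $\lambda$ be the average of $p(\theta_t)$ over the epoch with weights $\eta_t/S_k$. The gradients involved lie within radius $C\delta_k$ of $x_{t_k}$. By \eqref{eq:entropy} and $\|h\|\ge L\gamma_k/2$, the left side of \eqref{eq:slack} at $x_{t_k}$ is at most
\[
L\ln n/R_k^L+CG\delta_k\le\big(2\ln n/\Psi_k+C\kappa_H\delta_k\big)\|h\|.
\]
Also $1-\cos\vartheta_k\le\frac12\tan^2\vartheta_k$. Hence, for a suitable $C_1\ge1$ depending only on $L$, the iterate $\theta_{t_k}$ is a $(\delta,\epsilon)$-KKT direction whenever $\Psi_k\ge C_1\Psi_\star$ and $\tan\vartheta_k\le\epsilon$.

Let $k_1$ be the first index with $\gamma_0R_{k_1}^L\ge2C_1\Psi_\star$. The first condition holds from then on. Let $k_2$ be the first index $k\ge k_1$ with $\tan\vartheta_k\le\epsilon$. By \eqref{eq:angles}, it exists and $\ln(R_{k_2}/R_{k_1})\le4\ln(2r)/\epsilon^2$. As $R_{k_1}\le eR_{k_1-1}$, every $k\le k_2$ has
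\[
\Psi_k\le\gamma^\star R_{k_2}^L\le\bar\Psi\triangleq C\Psi_\star(2r)^{5L/\epsilon^2}.
\]
Finally, \eqref{eq:steps}, \eqref{eq:growth} and \eqref{eq:psik} give
\[
t_{k_2}\,\bar\eta\,e^{-2\bar\Psi}/\bar\Psi\le\sum_{k<k_2}GS_k\le8\kappa_H\ln\bar\Psi\le\bar\Psi,
\]
so $t_{k_2}\le e^{3\bar\Psi}/\bar\eta$.
\end{proof}

\section{Lower Bounds}

We now show that the double exponential in Theorem~\ref{thm:gd} and the norm growth in Corollary~\ref{cor:main} are both necessary. The result covers every sequence of the form
\begin{equation}\label{eq:class}
\theta_{t+1}=\theta_t-\sum_{j\le t}c_{t,j}\nabla\cL(\theta_j),\qquad c_{t,j}\ge0.
\end{equation}
The coefficients may be random, adaptive, or chosen with full knowledge of the problem. Gradient descent, normalized gradient descent, heavy-ball momentum and the full-batch algorithm of Corollary~\ref{cor:main} all have this form.

\begin{Theorem}\label{thm:lower}
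There are absolute constants $c,C>0$ such that the following holds for every $\epsilon\le10^{-3}$. There are $n=O(1/\epsilon)$ orthonormal labeled inputs, a two-layer ReLU network of width $O(1/\epsilon^2)$, and a ray of initial parameters with these properties. Every $\theta_0$ on the ray with $\qmin(\theta_0)\ge C\ln n$ has $\cL(\theta_0)<1$, $r\le6$ and $\kappa=O(\epsilon^{-1/2})$. If an iterate $\theta_t$ of \eqref{eq:class} started there is a $(\delta,\epsilon)$-KKT direction with $\delta\le\epsilon^{3/2}$, then
\[
\|\theta_t\|\ge\exp(c/\epsilon^2)\,\|\theta_0\|.
\]
For gradient descent with any step sizes in $[0,1]$, this requires $t\ge\exp(\exp(c/\epsilon^2))$.
\end{Theorem}

On these instances $\kappa_H$ is polynomial in $1/\epsilon$. With $\eta=1$, $\delta=\epsilon^{3/2}$ and a polynomially large initial scale, Theorems~\ref{thm:gd} and~\ref{thm:lower} therefore both apply. The first KKT direction appears at a time $t$ with $\ln\ln t=\Theta(\epsilon^{-2})$.

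The construction has groups of neurons that grow at slightly different rates, and the KKT conditions force almost all of the norm onto one group. The initial norm is spread over the groups with a Gaussian profile. As in classical models of natural selection, training moves this profile toward the fastest group without making it narrower.

\begin{proof}
\emph{The instance.} Let $K=\lfloor1/(140\epsilon)\rfloor\ge7$ and $n=4K$. The inputs are the standard basis of $\R^n$, with $2K$ of each label. Arrange each class in a cycle. For $0\le k\le K$, let $s_k=K+k$. For each class and each of its $2K$ starting positions, create a neuron of \emph{type} $k$ attached to the arc of length $s_k$ starting there. There are $n$ neurons of each type, and each input lies on $s_k$ arcs of type $k$.

Given amplitudes $\varrho_k>0$, a type-$k$ neuron of class $y$ has outer weight $y\varrho_k$. Its inner weights are $\varrho_k/\sqrt{s_k}$ on its arc and $-\varrho_k(0)/\sqrt n$ elsewhere. The initial amplitudes are
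\[
\varrho_k(0)^2=A\exp(-K^2z_k^2),\qquad z_k=\tfrac12\ln(s_k/K),
\]
where $A>0$ sets the scale. Consecutive $z_k$ differ by a number in $[1/(4K),1/(2K)]$. All examples have the same output $q_i=q\triangleq\sum_k\sqrt{s_k}\varrho_k^2$. As long as $\varrho_k\ge\varrho_k(0)$ for all $k$,
\begin{equation}\label{eq:norm}
2n\sum_k\varrho_k^2\le\|\theta\|^2\le3n\sum_k\varrho_k^2.
\end{equation}
If $q\ge2\ln n$ initially, then $\gamma_0\ge\sqrt K/(6n)=1/(24\sqrt K)$. Any unit parameter, with outer weights $v_j$ and inner weights $W_j$, has $\qmin\le\frac1n\sum_j|v_j|\|W_j\|_1\le1/(2\sqrt n)$. Hence $r\le6$ and $\kappa\le24\sqrt K$.

\emph{The dynamics.} At such a point no preactivation vanishes. The vector $-\nabla\cL$ preserves the form above: it fixes the negative inner weights and moves $\varrho_k$ at rate $e^{-q}\sqrt{s_k}\varrho_k$. So $\varrho_k(t)=\varrho_k(0)Q_t(\sqrt{s_k})$, where
\[
Q_0=1,\qquad Q_{t+1}(x)=Q_t(x)+x\sum_{j\le t}c'_{t,j}Q_j(x),\qquad c'_{t,j}\ge0.
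\]
The polynomial $Q_t$ has nonnegative coefficients, and $1\le Q_j(x)\le Q_t(x)$ for $j\le t$ and $x>0$. We claim that
\begin{equation}\label{eq:bern}
Q_t(\nu x)\ge Q_t(x)^\nu\qquad(0<\nu\le1,\ x>0).
\end{equation}
Indeed, if this holds up to $t$, then $Q_j(\nu x)\ge Q_j(x)Q_t(x)^{\nu-1}$ for $j\le t$. By concavity of the $\nu$th power,
\[
Q_{t+1}(\nu x)\ge Q_t(x)^\nu+\nu Q_t(x)^{\nu-1}\big(Q_{t+1}(x)-Q_t(x)\big)\ge Q_{t+1}(x)^\nu.
\]

Fix $t$ and let $\mu_k=\varrho_k(t)^2/\sum_j\varrho_j(t)^2$. Then $\mu_k\propto e^{F(z_k)}$, where
\[
F(z)=2\ln Q_t(\sqrt Ke^z)-K^2z^2.
\]
The first term of $F$ is convex and nondecreasing. Thus $F'(0)\ge0$ and
\[
F(z)\ge F(z_k)+F'(z_k)(z-z_k)-K^2(z-z_k)^2.
\]
For $k<K$, let $k'=k+1$ if $F'(z_k)\ge0$, and $k'=k-1$ otherwise. Then $\mu_{k'}\ge e^{-1/4}\mu_k$, so
\begin{equation}\label{eq:spread}
\mu_k\le1/(1+e^{-1/4})<0.6\qquad\text{for all }k<K.
\end{equation}

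\emph{A KKT direction has $\mu_K>0.6$.} Suppose that $\theta_t$ is a $(\delta,\epsilon)$-KKT direction and that every $\mu_k\le0.6$. For this step, rescale so that $\|\theta_t\|=\|h\|=1$; then $\|\theta_t-h\|\le\epsilon$. The outer-weight coordinates of $D_i$ form a $1$-Lipschitz function of $\theta$. So, on those coordinates, $\sum_i\lambda_iD_i(\theta_t)$ is within $\epsilon+\delta\|\lambda\|_1$ of $\theta_t$.

Multiply each of these coordinates by the class of its neuron, and average over the neurons of type $k$. For $\theta_t$ the result is $\varrho_k$. For $\sum_i\lambda_iD_i(\theta_t)$ it is $\|\lambda\|_1\sqrt{s_k}\varrho_k/n=Ye^{z_k}\varrho_k$, where $Y=\|\lambda\|_1/(4\sqrt K)$. Jensen's inequality, \eqref{eq:norm} and $\delta\sqrt K\le\epsilon$ give
\begin{equation}\label{eq:var}
\Big(\sum_k\mu_k(1-Ye^{z_k})^2\Big)^{1/2}\le\sqrt3\,(\epsilon+4\sqrt K\delta Y)\le6\sqrt3\,\epsilon\max(Y,\tfrac12).
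\end{equation}
If $Y\le1/2$, the left side is at least $1-1/\sqrt2$, a contradiction. If $Y>1/2$, note that the numbers $Ye^{z_k}$ are at least $Y/(4K)$ apart. All but at most one of them are then at distance at least $Y/(8K)$ from $1$. So the left side of \eqref{eq:var} is at least $\sqrt{0.4}\,Y/(8K)\ge11\epsilon Y$, again a contradiction. In view of \eqref{eq:spread}, we conclude that $\mu_K>0.6$.

\emph{Norm and time.} Now $\mu_K>\mu_0$, so $F(z_K)>F(0)$. By \eqref{eq:bern} with $\nu=1/\sqrt2$,
\[
\tfrac14(\ln2)^2K^2\le2\ln Q_t(\sqrt{2K})-2\ln Q_t(\sqrt K)\le2(\sqrt2-1)\ln Q_t(\sqrt K).
\]
Thus every amplitude has grown by a factor of at least $Q_t(\sqrt K)\ge e^{K^2/7}$. With \eqref{eq:norm}, this proves the bound on $\|\theta_t\|$. The common output also satisfies $q(t)\ge e^{2K^2/7}q(0)$.

For gradient descent with step sizes at most $1$, we have $q(j+1)\le q(j)(1+\sqrt n\,e^{-q(j)})^2$. If $q(0)\ge C\ln n$ for a large enough $C$, this gives $q(j+1)-q(j)\le e^{-q(j)/2}$, and so $e^{q(j+1)/2}\le e^{q(j)/2}+1$. Therefore
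\[
t\ge e^{q(t)/2}-e^{q(0)/2}\ge\exp(\exp(c/\epsilon^2)).\qedhere
\]
\end{proof}

\section{Conclusion}

In the worst case, gradient descent on a ReLU network needs $\exp(\exp(\Theta(\epsilon^{-2})))$ steps to satisfy the max-margin KKT conditions to accuracy $\epsilon$. The cause is the slow growth of the parameter norm. Geometrically growing steps remove this obstacle, and momentum with random step lengths makes such steps safe without smoothness. Together they reach the same conditions in polynomially many steps.

Several questions remain. We treat only the exponential loss, and only the phase after the data have been fit. The hard instance uses a designed initialization, and random initialization may behave better. We also do not know whether $\delta^{-1}\epsilon^{-3}$ can be improved by using the structure of ReLU networks, or whether Proposition~\ref{prop:round} has an analogue for deep networks.

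\appendix

\section{Proof of Proposition~\ref{prop:relu}}\label{app:relu}

Positive scaling preserves the signs of all preactivations, which gives the homogeneity of $q_i$ and $D_i$. The map $D_i$ is piecewise polynomial, hence Borel. If the layers are $W^{(1)},\dots,W^{(L)}$, then
\[
\|D_i(\theta)\|^2\le\sum_l\prod_{l'\ne l}\|W^{(l')}\|_F^2\le\|\theta\|^{2(L-1)},
\]
so we may take $G=1$.

Work on the ball of radius $2$. For a function $q$ with a designated gradient $D$, let $E_q(y,x)=q(y)-q(x)-\ip{D(x)}{y-x}$. Call $q$ \emph{$A$-controlled} if $|q|$, $\|D\|$ and the Lipschitz constant of $q$ are at most $A$, and $|E_q|\le B_\phi$ for some convex $\phi$ with subgradients of norm at most $A$. Linear functionals of norm at most $1$ are $2$-controlled, and the constants add under sums. With the usual product and chain rules for the designated gradients, we have two further rules.
\begin{itemize}
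\item If $q$ is $A$-controlled by $\phi$ and $\tilde q$ is $\tilde A$-controlled by $\tilde\phi$, then
\[
E_{q\tilde q}=q(x)E_{\tilde q}+\tilde q(x)E_q+(q(y)-q(x))(\tilde q(y)-\tilde q(x)).
\]
So $q\tilde q$ is $6A\tilde A$-controlled by $A\tilde\phi+\tilde A\phi+A\tilde A\|\cdot\|^2$.
\item If $q$ is $A$-controlled by $\phi$, convexity of $\sigma$ gives $E_{\sigma(q)}\ge\sigma'(q(x))E_q\ge-B_\phi$. Hence $E_{\sigma(q)}+2B_\phi\ge|E_{\sigma(q)}|\ge0$. So $\sigma(q)+2\phi$ is convex, and it makes $\sigma(q)$ $3A$-controlled.
\end{itemize}
Each layer therefore multiplies the constant by at most $36d$, and each $q_i$ is $(36d)^L$-controlled. Adding the $n$ convex functions gives Definition~\ref{def:control}.

Finally, restrict $\phi$ to a line. At almost every point it is differentiable along the line, and there $B_\phi(y,x)=o(\|y-x\|)$ for $y$ on the line. At such points $q_i$ has the directional derivative given by $D_i$. This is the third condition of Definition~\ref{def:model} inside the ball, and homogeneity extends it to all of $\R^d$. \qed

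\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

Take $\lambda_i,h_i$ from Definition~\ref{def:kkt}, scaled so that $\|h\|=1$. Let $\chi=\epsilon\gamma$ and $\delta_1=\delta/\sqrt\chi$. Since $\varsigma,\gamma\le1$, we have $\delta\le\delta_1\le\varsigma\chi/\sqrt n\le\chi$. For $\|\theta'-\theta\|\le\delta$, Euler's identity and $\|D_i(\theta')\|\le2$ give $\ip{D_i(\theta')}\theta\ge2\gamma-6\delta\ge\gamma$. Hence $\|\lambda\|_1\le1/\gamma$.

Write $h_i=\E_i[D_i(\theta')]$ for a distribution on the $\delta$-ball. Let $z_{ij}$ and $z'_{ij}$ be the preactivations at $\theta$ and $\theta'$, and define
\[
\bar\sigma_{ij}=\E_i[\sigma'(z'_{ij})]\in[0,1],\qquad J_i=\{j:|\bar\sigma_{ij}-\sigma'(z_{ij})|>\chi\}.
\]
If $\sigma'(z'_{ij})\ne\sigma'(z_{ij})$, then $|z_{ij}|\le|z_{ij}-z'_{ij}|$. Therefore
\[
\chi\sum_{j\in J_i}z_{ij}^2\le\E_i\sum_jz_{ij}^2\,|\sigma'(z'_{ij})-\sigma'(z_{ij})|\le\delta^2,
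\]
that is, $\sum_{j\in J_i}z_{ij}^2\le\delta_1^2$.

Set $\hat z_{ij}=0$ for $j\in J_i$, and $\hat z_{ij}=z_{ij}$ otherwise. By linear independence, these preactivations can be realized by changing the inner weights by at most $\sqrt n\,\delta_1/\varsigma\le\chi\le\epsilon$ in Frobenius norm. Call the result $\hat\theta$. Let $\hat\sigma_{ij}=\bar\sigma_{ij}$ for $j\in J_i$ and $\hat\sigma_{ij}=\sigma'(z_{ij})$ otherwise, and put
\[
\hat h_i=y_i\big(\sigma(\hat z_{ij}),\ v_j\hat\sigma_{ij}x_i\big)_j.
\]
Neurons with zero preactivation can be perturbed to either side independently. So every choice of slopes in $[0,1]$ for those neurons gives a Clarke subgradient, and $\hat h_i\in\partial q_i(\hat\theta)$.

The outer coordinates of $\hat h_i-h_i$ have norm at most $\delta_1+\delta$, and the inner coordinates have norm at most $\chi+\delta$. Thus $\|\hat h_i-h_i\|\le4\chi$, and
\[
\Big\|\hat\theta-\sum_i\lambda_i\hat h_i\Big\|\le\|\hat\theta-\theta\|+\|\theta-h\|+4\chi/\gamma\le6\epsilon.
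\]
Finally, $|q_i(\hat\theta)-q_i(\theta)|\le\delta_1\le\epsilon\gamma$ for every $i$. This gives the bound on $\qmin(\hat\theta)$. With \eqref{eq:slack} for $L=2$, it bounds the complementary slackness sum by $\epsilon/2+2\epsilon\le3\epsilon$. \qed

\end{document}
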